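# Worst-Case Controllability of Nearest-Neighbor Swarm Signaling Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many driver nodes a swarm can need for structural controllability when every agent links to its $k$ nearest neighbors in $\mathbb R^d$ and the positions are arbitrary. Each link fails independently with probability $p$. Degree-based formulas predict a fraction of driver nodes close to $e^{-k(1-p)}$. We prove that for $d\le3$, fixed $0<p<1$ and $k\to\infty$, the largest possible expected fraction in a large swarm is

$$(1+o(1))\,\frac{2d}{k}\sqrt{\frac{2\ln k}{\ln(1/p)}}.$$

Without failures it is asymptotic to $2/k$, $5/k$ and $12/k$ for $d=1,2,3$. For each dimension we also find the worst case up to constant factors, uniformly in $k$ and $p$, and we extend this estimate to bi-modal out-degrees in fixed proportions.

*Keywords:* network controllability; swarm signaling networks; driver nodes; nearest-neighbor graphs

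## 1. Introduction

The number of external signals needed to steer a network is a basic measure of how hard it is to control. Liu *et al.* [1] expressed this number, for structural controllability, through a maximum matching. They also gave a formula for the fraction $n_D$ of driver nodes in random networks with prescribed degree distributions.

Komareji and Bouffanais [2] applied that formula to swarm signaling networks (SSNs), in which each agent is linked to its $k$ nearest neighbors in space. They described the SSN by a regular out-degree and a Poisson in-degree. Sun *et al.* [3] corrected the calculation and extended it to link failures and bi-modal out-degrees. When a fraction $p$ of the links is lost, their formulas give

$$n_D\approx e^{-k(1-p)}\tag{1}$$

for large $k$. The positions of the agents do not enter Eq. (1). Since agents move, one would like to strengthen it to a guarantee that holds in every formation.

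Earlier work does not supply such a guarantee. Frieze and Melsted [4] rigorously analyzed maximum matchings when the $k$ neighbors are chosen at random. Ghasemi *et al.* [5] studied the range of $n_D$ over networks with a given degree sequence, without geometric constraints. Balister *et al.* [6] studied connectivity and coverage for nearest-neighbor graphs of uniformly random points. For arbitrary points, Miller *et al.* [7] bounded degrees by $k$ times the kissing number $K_d$. By König's edge-coloring theorem, this yields only $n_D\le1-1/K_d$. We know of no earlier bound for arbitrary positions that tends to zero with $k$.

This paper finds the best possible guarantee, in three stages. First, a short packing argument shows that without failures the worst case has order $1/k$ (Theorem 4.1). Second, we determine its order for all $k\ge2$ and $0<p<1$ (Theorem 4.2). Our main result gives its exact asymptotics for fixed $0<p<1$ and $d\le3$ (Theorem 4.3). Finally, we show that for bi-modal out-degrees in fixed proportions, the smaller degree determines the order (Theorem 5.1).

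Our examples use a phenomenon found by Barak and Erdős [8]. If each link of a transitive tournament on $n$ nodes fails with a fixed probability $p$, then the largest set of mutually unreachable nodes has size about $\sqrt{2\ln n/\ln(1/p)}$. We embed such tournaments in a swarm. Most of the work lies in proving that, for $d\le3$, no formation is asymptotically worse.

## 2. Controllability of swarms and driver nodes

### 2.1 Driver nodes

A *matching* in a directed network $H$ on $n$ nodes is a set of links with distinct sources and distinct targets. Let $\delta(H)$ be $n$ minus the size of a maximum matching. The minimum number of driver nodes, meaning independent input signals, is $N_D=\max\{1,\delta(H)\}$ [1]. As in [2, 3], there are no self-links.

Call a pair $(S,T)$ of possibly overlapping node sets *void* if no link goes from $S$ to $T$. Its *excess* is

$$|S|+|T|-n=|A|-|B|,\qquad A=S\cap T,\quad B=V(H)\setminus(S\cup T).\tag{2}$$

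By König's matching theorem, $\delta(H)$ is the largest excess of a void pair. For a maximizing pair, $A$ spans no link, $\delta(H)\le|A|$ and $|B|\le|A|$.

Deleting links cannot decrease $\delta$. In particular, if the nodes are partitioned, then $\delta$ is at most the sum of its values on the parts.

### 2.2 The worst case

A *swarm* is a set $V\subset\mathbb R^d$ of $N\ge k+1$ agents whose pairwise distances are distinct. Let $r_v$ be the distance from $v$ to its $k$th nearest neighbor. The SSN $G$ has a link $v\to w$ whenever $0<|v-w|\le r_v$. Once the positions are fixed, each link fails independently with probability $p$, leaving a network $G_p$. We study

$$W_d(k,p)=\sup_V\frac{\mathbb E\,\delta(G_p)}{|V|}.$$

This is also the limit, as $N\to\infty$, of the worst value of $\mathbb E N_D/N$ among swarms of $N$ agents. Indeed, $\delta\le N_D\le\delta+1$, and any swarm can be repeated in distant, slightly perturbed copies, with a bounded group of leftover agents.

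Removing exactly $\lfloor pkN\rfloor$ random links, as in [3], gives the same limit. Each link changes $\delta$ by at most one, so the two expectations differ by $O(\sqrt{kN})$.

For $0<p<1$ we write $\lambda=\ln(1/p)$. Note that $\lambda\ge1-p$.

## 3. Tournaments, cones and kissing numbers

We need three lemmas, whose proofs are given in Appendix A. A network is *complete* if every two nodes are linked in both directions. The *transitive tournament* on $\{1,\dots,n\}$ has the links $i\to j$ for $i<j$.

**Lemma 3.1.** *Let $0<p<1$. If $H$ is complete, then $\mathbb E\delta(H_p)\le1/(1-p)$. If $H$ is a transitive tournament on $n$ nodes, then*

$$\mathbb E\delta(H_p)\le2+\frac{14}{\lambda}+2\sqrt{\frac{\ln n}{\lambda}}.$$

Fix a partition of $\mathbb R^d\setminus\{0\}$ into $M=M(d)$ cones such that the angle between any two vectors in one cone has cosine at least $0.9$. In the next lemma, different agents may link to different numbers of nearest neighbors.

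**Lemma 3.2.** *Let $0<\varepsilon\le0.1$, and suppose all out-degrees are at least $k$. The swarm can be partitioned into at most $N/(k+1)$ cells, each divided into a core and a halo. Each core splits into at most $C(d,\varepsilon)$ complete subnetworks.*

*For each cell, one can choose an origin that is not a halo agent so that distinct halo agents $v,w$ at angle $\theta$ satisfy $v\to w$ in each of these cases:*

- *(a) $\cos\theta\ge(1+\varepsilon)/2$ and $|w|\le|v|$;*
- *(b) $\cos\theta\ge\varepsilon$ and $|w|\le\varepsilon|v|$;*
- *(c) $v,w$ lie in the same cone and $|w|\le\frac32|v|$.*

By (c), the halo agents in one cone, ordered by decreasing norm, contain a spanning transitive tournament. If the out-degree is $k$-regular, there are at most $k+1$ of them.

The kissing number $K_d$ is the largest number of unit vectors with pairwise angles at least $60^\circ$. Let $\tau_d$ be the corresponding number for angles strictly greater than $60^\circ$. For $d=1,2,3$ we have $K_d=2,6,12$ [9] and $\tau_d=2,5,12$, the last being attained by the icosahedron.

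Link failures lead to a third constant. A *family* consists of disjoint nonempty sets $U_1,\dots,U_g$ of unit vectors, with angles at least $60^\circ$ within each set and at least $90^\circ$ between different sets. Define

$$\kappa_d=\max_{\text{families}}\ \sum_{j=1}^g\sqrt{|U_j|}.$$

**Lemma 3.3.** *For every $d$, we have $2d\le\kappa_d\le\sqrt{2dK_d}$. For $d\le3$, we have $\kappa_d=2d$.*

## 4. SSNs with $k$-regular out-degree

### 4.1 Worst-case fraction of driver nodes

**Theorem 4.1.** *For all $d,k\ge1$,*

$$\frac{\tau_d}{k+1+\tau_d}\le W_d(k,0)\le\frac{\tau_d}{k+\tau_d}.$$

Appendix B contains the proof. Table 1 compares the planar bounds with the values computed in [3].

*Table 1. Fraction of driver nodes for $d=2$ and $p=0$.*

| $k$ | Degree-based value [3] | Worst case, at least | Worst case, at most |
|---|---|---|---|
| 2 | 0.161903 | 5/8 | 5/7 |
| 4 | 0.020916 | 1/2 | 5/9 |
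| 6 | 0.002578 | 5/12 | 5/11 |
| 8 | 0.000339 | 5/14 | 5/13 |

At $k=8$ the gap exceeds a factor of one thousand. Our examples do not have Poisson in-degrees, so they do not contradict the calculations in [3]. They limit what can be deduced from the nearest-neighbor rule itself.

### 4.2 Worst-case fraction under random link failures

Put

$$\Phi(k,p)=\min\left\{1,\ \frac1{k(1-p)}+\frac1k\sqrt{\frac{\ln k}{\lambda}}\right\}.$$

**Theorem 4.2.** *There are constants $c_d,C_d>0$, depending only on $d$, such that for all $k\ge2$ and $0<p<1$,*

$$c_d\,\Phi(k,p)\le W_d(k,p)\le C_d\,\Phi(k,p).$$

This is also proved in Appendix B. We can now state the main result, which is proved in Appendix C.

**Theorem 4.3.** *Fix $d\ge1$ and $0<p<1$, and let $L=\sqrt{2\ln k/\lambda}$. As $k\to\infty$,*

$$\Big(\max\big\{2d,\sqrt{\tau_d/2}\big\}-o(1)\Big)\frac Lk\le W_d(k,p)\le\big(\kappa_d+o(1)\big)\frac Lk.$$

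*In particular, for $d=1,2,3$,*

$$W_d(k,p)=(1+o(1))\,\frac{2d}{k}\sqrt{\frac{2\ln k}{\ln(1/p)}}.\tag{3}$$

Eq. (1) depends only on the surviving mean degree $k(1-p)$, whereas the worst case does not. By Theorems 4.1 and 4.3, losing half of the links at random is worse than halving $k$, by a factor of order $\sqrt{\ln k}$.

Eq. (3) is false in high dimensions. The closed $60^\circ$ caps around a configuration attaining $\tau_d$ cover the sphere, and each has relative area at most $e^{-d/8}$ [11]. Hence $\tau_d\ge e^{d/8}$, and $\sqrt{\tau_d/2}>2d$ for large $d$.

## 5. SSNs with a bi-modal out-degree

Suppose that $\lfloor\alpha N\rfloor$ agents link to their $k_1$ nearest neighbors and the others to their $k_2$ nearest neighbors. Take the supremum of $\mathbb E N_D/N$ over positions and assignments of the two degrees. Let $W_d^{\rm bi}$ be its limit superior as $N\to\infty$.

**Theorem 5.1.** *For $2\le k_1<k_2$, $0<\alpha<1$ and $0<p<1$,*

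$$\alpha\,c_d\,\Phi(k_1,p)\le W_d^{\rm bi}\le C_d\,\Phi(k_1,p).$$

See Appendix B for the proof. For fixed $d$ and $\alpha$, raising $k_2$ improves the guarantee by at most a constant factor, however large the mean degree becomes.

## 6. Conclusion

In fixed dimension and for fixed $p<1$, the nearest-neighbor rule alone makes the expected fraction of driver nodes vanish as $k$ grows. The best guarantee has order $1/k$ without failures and $\sqrt{\ln k}/k$ with failures. We found both leading constants for $d\le3$.

The formations attaining Eq. (3) have a very large ratio between their longest and shortest distances. We have not determined the worst case when this ratio is restricted, nor the leading constant under failures for $d\ge4$.

## Appendix A

**Proof of Lemma 3.1.** In a complete network on $n$ nodes, treat the targets in turn and match each to an unused source if a surviving link allows it. The $i$th target has at least $n-i$ available sources, and its incoming links have not yet been examined. It therefore stays unmatched with probability at most $p^{n-i}$. Summing proves the first claim.

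For the tournament, let $\ell\ge2$ be an integer and suppose $\delta(H_p)\ge\ell$. Take a void pair $(S,T)$ of maximum excess. For every $j$, the pairs $(S\setminus[1,j],\,T\cup[1,j])$ and $(S\cup[j,n],\,T\setminus[j,n])$ are also void. Maximality gives

$$|[1,j]\setminus T|\le|[1,j]\cap S|,\qquad |[j,n]\setminus S|\le|[j,n]\cap T|.\tag{4}$$

Call any pair of node sets *admissible* if it has excess at least $\ell$ and satisfies (4) for all $j$. Such a pair is void with probability $p^m$, where $m$ counts the pairs $i<j$ with $i\in S$ and $j\in T$. Since $|S\cap T|\ge\ell$, we have $m\ge\ell(\ell-1)/2$.

We now encode admissible pairs. Let $c\in[1,n]$ be the first index for which

$$s:=|S\cap[1,c]|\ \ge\ t:=|T\cap[c+1,n]|.$$

The difference of these two counts is negative at $c=0$ and rises by at most two at each step, so $s-t\in\{0,1\}$. The excess is at most $s+t$, so $t\ge1$. Therefore $s^2+t^2\le2st+1\le3st$. Define

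$$X_1=\{c-i:i\le c,\ i\in S\},\qquad X_2=\{c-i:i\le c,\ i\notin T\},$$

$$X_3=\{i-c-1:i>c,\ i\in T\},\qquad X_4=\{i-c-1:i>c,\ i\notin S\}.$$

Together with $c$, these sets determine $(S,T)$. Let $x_r$ be the sum of the elements of $X_r$.

By (4), the $j$th node outside $T$ comes no earlier than the $j$th node of $S$. Hence $|X_2|\le s$ and $x_2\le x_1$. Symmetrically, $|X_4|\le t$ and $x_4\le x_3$.

The number $x_1$ counts the pairs $i<j\le c$ with $i\in S$, and at most $s^2$ of them have $j\notin T$. Likewise, $x_3$ counts the pairs $c<i<j$ with $j\in T$, and at most $t^2$ of them have $i\notin S$. Exactly $st$ of the pairs counted by $m$ cross the cut at $c$. Thus

$$x_1+x_3\le m-st+s^2+t^2\le3m.$$

It follows that $x_1+x_2+x_3+x_4\le6m$, and so

$$p^m\le p^{\ell(\ell-1)/4}\,p^{(x_1+x_2+x_3+x_4)/12}.$$

Summing over $c$ and over all choices of four finite sets of nonnegative integers gives

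$$\Pr[\delta\ge\ell]\le n\,p^{\ell(\ell-1)/4}\prod_{j\ge0}(1+p^{j/12})^4\le16n\,e^{48/\lambda}e^{-\lambda(\ell-1)^2/4}.$$

Here $\delta\ge1$ always. Put $b=\ln(16n)+48/\lambda$ and $Z=\lambda(\delta-1)^2/4$. Then $\Pr[Z>z]\le e^{b-z}$ for $z\ge0$, so $\mathbb EZ\le b+1$. By Jensen's inequality,

$$\mathbb E\delta\le1+\sqrt{\frac{4\ln n}{\lambda}+\frac{16}{\lambda}+\frac{192}{\lambda^2}}\le2+\frac{14}{\lambda}+2\sqrt{\frac{\ln n}{\lambda}}.\qquad\square$$

**Proof of Lemma 3.2.** We use Vitali's selection procedure. Let $r_v$ be the distance from $v$ to its farthest out-neighbor. Process the agents by increasing $r_v$, and select $v$ if its closed ball of radius $r_v$ misses all previously selected balls. Each ball contains at least $k+1$ agents, so at most $N/(k+1)$ are selected.

Every agent $v$ can be assigned to a selected agent $x$ with $r_x\le r_v$ and $|v-x|\le r_v+r_x$. These assignments define the cells. In the cell of $x$, translate and rescale so that $x=0$ and $r_x=1$. Then

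$$r_v\ge\max\{1,|v|-1\}.$$

The core consists of the agents with $|v|<2/\varepsilon$. It splits into $C(d,\varepsilon)$ sets of diameter at most one, each of which is complete.

The remaining agents form the halo. In each of the cases (a)–(c) we have $2\cos\theta-|w|/|v|\ge\varepsilon$. Since $|w|\ge2/\varepsilon$,

$$|v-w|^2=|v|^2-|v||w|\Big(2\cos\theta-\frac{|w|}{|v|}\Big)\le|v|^2-2|v|<r_v^2.\qquad\square$$

**Proof of Lemma 3.3.** The singletons $\{e_i\}$ and $\{-e_i\}$ show that $\kappa_d\ge2d$.

Consider a family with $g$ sets and $s$ vectors in total. Then $s\le K_d$. Also $g\le2d$, because $\mathbb R^d$ holds at most $2d$ unit vectors with pairwise nonpositive inner products [10]. By Cauchy–Schwarz, $\sum_j\sqrt{|U_j|}\le\sqrt{gs}$. This proves the general upper bound and settles $d=1$. For $d=2,3$ it suffices to prove $gs\le4d^2$.

Let $d=2$. If $g=1$, then $s\le6$. Otherwise at least $g$ of the $s$ gaps around the circle are at least $90^\circ$, so $90g+60(s-g)\le360$. Hence $s\le5$ if $g=2$, and

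$$s\le4\quad\text{for a planar family with }g\ge3.\tag{5}$$

In all cases $gs\le16$.

Let $d=3$. If $g\le3$, then $gs\le36$ because $K_3=12$.

*The case $g=4$.* We show that $s\le9$. Otherwise, discard vectors until $s=10$, keeping all four sets nonempty. For $1\le a\le7$ define

$$\cos\rho(a)=1-a(1-\cos30^\circ),\qquad f(a)=\tfrac12\big(1-\cos(\rho(a)+15^\circ)\big).$$

The open $30^\circ$ caps around $U_j$ are disjoint, so their union has the area of a cap of radius $\rho(|U_j|)$. The spherical isoperimetric inequality [11] states that, among sets of given area, caps have the smallest neighborhoods of each radius. Hence the open $45^\circ$ caps around $U_j$ cover at least a fraction $f(|U_j|)$ of the sphere. These four regions are disjoint.

The function $f$ is concave, since $\cos\rho(a)$ is affine and $\sin\rho(a)$ is concave. As $\rho(1)=30^\circ$ and $\rho(7)>85^\circ$, we obtain the contradiction

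$$1\ge\sum_jf(|U_j|)\ge3f(1)+f(7)>0.43+0.58.$$

*The cases $g=5,6$.* We first check that any five unit vectors $u_1,\dots,u_5$ with pairwise nonpositive inner products include an antipodal pair.

If none equals $-u_1$, the projections of the other four onto $u_1^\perp$ are nonzero. Their inner products are $\langle u_i,u_j\rangle-\langle u_i,u_1\rangle\langle u_j,u_1\rangle\le0$, so they point along the four halves of two perpendicular axes. For perpendicular projections, $\langle u_i,u_1\rangle\langle u_j,u_1\rangle$ must vanish. Hence both vectors over one of the axes lie in $u_1^\perp$, and they are antipodal.

We may therefore assume $u\in U_1$ and $-u\in U_2$. The other sets lie in $u^\perp$ and contain at most four vectors in total, by (5). There are two possibilities.

- If no closed half-plane of $u^\perp$ contains these vectors, then every vector of $U_1\cup U_2$ projects to zero on $u^\perp$. Thus $s\le6$ and $gs\le36$.
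- Otherwise $g=5$ and, after relabeling, $w\in U_3$ and $-w\in U_5$ for some $w$. Then $U_1,U_2,U_4$ lie in $w^\perp$, and (5) gives $|U_1|+|U_2|\le3$. Thus $s\le7$ and $gs\le35$. $\square$

## Appendix B

All our examples use one construction. Given a finite set $Y\subset\mathbb R^d\setminus\{0\}$, add a *nucleus* of $k+1$ agents sufficiently close to the origin. Then perturb all positions slightly to remove ties. Each $y\in Y$ has the whole nucleus at distance nearly $|y|$, which gives the following property.

**(P)** Nucleus agents link only to the nucleus. An agent $y\in Y$ has no link to $y'\in Y$ if $|y-y'|>|y|$.

**Proof of Theorem 4.1.** Let $Y$ consist of $\tau_d$ unit vectors with pairwise angles greater than $60^\circ$. By (P), no agent of $Y$ has an incoming link. This gives the lower bound.

For the upper bound, take the set $A$ of a maximizing void pair. If distinct $a,a'\in A$ both link to $y$, then

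$$|a-a'|>\max\{r_a,r_{a'}\}\ge\max\{|a-y|,|a'-y|\}.$$

The angle at $y$ therefore exceeds $60^\circ$, as in the packing argument of [7]. So each agent outside $A$ receives at most $\tau_d$ links from $A$, and $k|A|\le\tau_d(N-|A|)$. Since $\delta\le|A|$, the bound follows. $\square$

**Arms and windows.** An *arm* is a set $\{3^ju:1\le j\le n\}$ with $u\in\{\pm e_1,\dots,\pm e_d\}$. Let $Y$ consist of $a\le2d$ different arms. By (P), every link from an arm agent goes inward along the same arm or into the nucleus.

A *window* is a set of consecutive agents on an arm. Call it *silent* if it spans no surviving link. A single agent is always a silent window.

Choose one silent window on each arm. Let $S$ contain the nucleus, the windows and all arm agents inward of them. Let $T$ contain the windows and all arm agents outward of them. This pair is void, and its excess is the total size of the windows.

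Each arm has $\lfloor n/\ell\rfloor$ disjoint windows of length $\ell$. They are silent independently, each with probability at least $e^{-\lambda\ell^2/2}$. Therefore

$$\mathbb E\delta(G_p)\ge a\ell\Big(1-\exp\big(-\lfloor n/\ell\rfloor e^{-\lambda\ell^2/2}\big)\Big),\qquad N=k+1+an.\tag{6}$$

**Proof of Theorem 4.2.** For the lower bound, take one arm with $n=k$, so that $N\le3k$. The $j$th agent from the outside has at most $j-1$ incoming links. Counting agents with no surviving incoming link gives

$$\mathbb E\delta(G_p)\ge\sum_{j=0}^{k-1}p^j\ge(1-e^{-1})\min\Big\{k,\frac1{1-p}\Big\}.$$

This suffices if $x:=\sqrt{\ln k/\lambda}\le1/(1-p)$.

Otherwise $x>1$ and $\lambda x>1$, so $x=\ln k/(\lambda x)<\ln k\le\sqrt k$. For $\ell=\lfloor x\rfloor$ we then have $\lfloor k/\ell\rfloor\ge\sqrt k/2$ and $e^{-\lambda\ell^2/2}\ge k^{-1/2}$. Eq. (6) gives $\mathbb E\delta(G_p)\ge(1-e^{-1/2})x/2$. This suffices because $k\Phi(k,p)\le2x$ in this case.

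For the upper bound, we assume only that all out-degrees are at least $k$. Apply Lemma 3.2 with $\varepsilon=0.1$. It partitions the swarm into $O_d(N/k)$ complete pieces and at most $MN/k$ nonempty pieces with spanning transitive tournaments. Let the latter have sizes $n_i$. Since $\sqrt{\ln n_i}\le\sqrt{\ln k}+n_i/k$ and $\sum n_i\le N$,

$$\sum_i\sqrt{\ln n_i}\le\frac Nk\big(M\sqrt{\ln k}+1\big).$$

Now sum the bounds of Lemma 3.1 over all pieces. Using $1/\lambda\le1/(1-p)$ and $\delta\le N$, we get $\mathbb E\delta(G_p)\le C_dN\Phi(k,p)$. $\square$

**Proof of Theorem 5.1.** The upper bound just proved applies with $k=k_1$. For the lower bound, arrange the agents of out-degree $k_1$ in distant copies of the example for Theorem 4.2, apart from a bounded leftover group. Put all agents of out-degree $k_2$ in one further distant group. For large $N$ no link joins different groups, so their values of $\delta$ add. $\square$

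## Appendix C

Here we prove Theorem 4.3. Fix $0<\eta<1$. All asymptotic estimates are for $k\to\infty$. They may depend on $d,p,\eta$, but not on the swarm.

**Lower bounds.** In Eq. (6), take $a=2d$, $n=\lfloor k/\ln k\rfloor$ and $\ell=\lfloor(1-\eta)L\rfloor$. Then $N=(1+o(1))k$ and

$$\lfloor n/\ell\rfloor e^{-\lambda\ell^2/2}\ge\lfloor n/\ell\rfloor k^{-(1-\eta)^2}\to\infty.$$

Hence $W_d(k,p)\ge(1-\eta-o(1))\,2dL/k$.

For the second lower bound, let $U$ consist of $\tau_d$ unit vectors with pairwise angles greater than $60^\circ$. Keep the same $n$, and put $m=\lfloor(1-\eta)L/\sqrt{2\tau_d}\rfloor$. Let $Y$ be a union of $n$ shells, where the $j$th shell has $m$ agents very close to $3^ju$ for each $u\in U$. Again $N=(1+o(1))k$.

By (P), no link goes to a shell farther out, and each shell spans at most $\tau_dm^2$ links. The shells are thus silent independently, each with probability at least $k^{-(1-\eta)^2}$. With probability $1-o(1)$ some shell is silent. Used as a window, it gives a void pair of excess

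$$\tau_dm=(1-\eta-o(1))L\sqrt{\tau_d/2}.$$

Letting $\eta\to0$ proves both lower bounds.

**Upper bound.** We shall show that, in each halo, the set $A$ of Eq. (2) breaks into groups whose directions are nearly orthogonal or farther apart. Each group has so few possible locations that a union bound limits its size.

*Step 1: choice of $\varepsilon$.* Define an *$\varepsilon$-family* like a family, but allow inner products up to $(1+\varepsilon)/2$ within sets and up to $\varepsilon$ between sets. For $\varepsilon\le0.1$ it has at most one vector in each cone. So only finitely many lists $(|U_1|,\dots,|U_g|)$ can occur.

By compactness, a list that occurs for arbitrarily small $\varepsilon$ also occurs for $\varepsilon=0$. We can therefore fix $\varepsilon=\varepsilon(d)\in(0,0.1]$ so that every $\varepsilon$-family satisfies

$$\sum_j\sqrt{|U_j|}\le\kappa_d.\tag{7}$$

Apply Lemma 3.2 with this $\varepsilon$. By Lemma 3.1, each core contributes $O(1)$ to $\mathbb E\delta$. Let $H$ be the subnetwork on one halo, which has $n\le M(k+1)$ agents. There are at most $N/(k+1)$ cells and $\eta$ is arbitrary, so it suffices to prove

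$$\mathbb E\delta(H_p)\le(1+\eta)\kappa_dL+o(1).\tag{8}$$

*Step 2: few two-step paths join agents of $A$.* For $a,b\in H$, possibly equal, let $\pi(a,b)$ count the agents $v\in H$ with $a\to v\to b$ before failures. Put $h=\lceil\ln^2k\rceil$ and $D=\lceil\ln^3k\rceil$.

Let $E_1$ be the event that some $h$ agents of $H$ in one cone span no surviving link. Then

$$\Pr[E_1]\le M(k+1)^hp^{h(h-1)/2}=o(1/k).$$

Let $E_2$ be the event that, for some pair with $\pi(a,b)\ge D$, at most $Mh$ of these two-step paths survive. For fixed $a,b$ the paths use disjoint links, so the number surviving is binomial with mean at least $(1-p)^2D$. For large $k$ this mean exceeds $2Mh$, and Chernoff's bound gives

$$\Pr[E_2]\le n^2e^{-(1-p)^2D/8}=o(1/k).$$

Suppose neither event occurs. Take a maximizing void pair $(S,T)$ of $H_p$, with $A,B$ as in Eq. (2). Since $E_1$ does not occur, $|B|\le|A|\le Mh$.

If $a,b\in A$ and the path $a\to v\to b$ survives, then $v\notin T$ and $v\notin S$, so $v\in B$. Since $E_2$ does not occur, it follows that

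$$\pi(a,b)<D\qquad\text{for all }a,b\in A.\tag{9}$$

*Step 3: a sparse auxiliary graph.* Let $\Lambda$ be the undirected graph on the agents $a\in H$ with $\pi(a,a)<D$. Join distinct $a,b$ when

$$\cos\angle(a,b)\ge\varepsilon,\qquad\pi(a,b)<D,\qquad\pi(b,a)<D.$$

This graph does not depend on the failures. We claim that its degrees are bounded by some $\Delta=O(D)$, where we take $\Delta\ge1$. Fix $a$ and a cone, and split the $\Lambda$-neighbors $v$ of $a$ in that cone into three sets.

- *Those with $|v|\le\varepsilon|a|$.* Let $b$ be the innermost. Every other one satisfies $a\to v\to b$, by Lemma 3.2(b) and (c). Since $\pi(a,b)<D$, this set has at most $D$ members.
- *Those with $|v|\ge|a|/\varepsilon$.* Let $b$ be the outermost. Every other one satisfies $b\to v\to a$, so this set also has at most $D$ members.
- *Those with $\varepsilon|a|<|v|<|a|/\varepsilon$.* Split them into $O(1)$ groups within which norms differ by a factor at most $3/2$. Each group is complete by (c). Since $\pi(v,v)<D$, each group has at most $D$ members.

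Summing over the $M$ cones proves the claim. A connected set can be listed by walking around a spanning tree, so $\Lambda$ has at most $n\Delta^{2m}$ connected sets of size $m$.

*Step 4: connected sets without surviving links are small.* For a nonempty set $X$ of agents of $H$, let $\beta(X)$ be the largest size of a subset of $X$ that spans no link before failures. Then $1\le\beta(X)\le M$.

Let $E_3$ be the event that some connected set $X$ of $\Lambda$ spans no surviving link and satisfies

$$|X|>(1+\eta)\sqrt{\beta(X)}\,L.\tag{10}$$

Consider a set of size $m$ satisfying (10), and write $\beta=\beta(X)$. By Turán's theorem, it spans at least $m^2/(2\beta)-m/2$ links of $H$. Since $\lambda L^2/2=\ln k$, condition (10) implies

$$\frac{\lambda m^2}{2\beta}\ge\ln k+\gamma m^2,\qquad\text{where }\gamma=\frac{\lambda}{2M}\big(1-(1+\eta)^{-2}\big)>0.$$

So all its links fail with probability at most $k^{-1}e^{-\gamma m^2+\lambda m/2}$. Now $n/k=O(1)$ and $\ln\Delta=O(\ln\ln k)=o(L)$. The union bound therefore gives

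$$\Pr[E_3]\le\frac nk\sum_{m>L}\exp\Big(-\gamma m^2+\frac{\lambda m}2+2m\ln\Delta\Big)=O\big(e^{-\gamma L^2/2}\big)=O\big(k^{-\gamma/\lambda}\big).$$

*Step 5: adding the components.* Suppose none of $E_1,E_2,E_3$ occurs. By (9), all agents of $A$ are vertices of $\Lambda$, and two of them are adjacent exactly when their angle has cosine at least $\varepsilon$.

Let $A_1,\dots,A_g$ be the components of $\Lambda[A]$. In each $A_j$, choose $\beta(A_j)$ agents that span no link of $H$, and let $U_j$ be their directions. By Lemma 3.2(a), inner products within $U_j$ are below $(1+\varepsilon)/2$. Inner products between different sets are below $\varepsilon$, because the sets come from different components. Thus $U_1,\dots,U_g$ is an $\varepsilon$-family.

Each $A_j$ is connected in $\Lambda$ and spans no surviving link. Since $E_3$ does not occur, Eq. (7) yields

$$\delta(H_p)\le\sum_j|A_j|\le(1+\eta)L\sum_j\sqrt{|U_j|}\le(1+\eta)\kappa_dL.$$

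If only $E_3$ occurs, Step 2 still gives $\delta(H_p)\le Mh$. In every case $\delta(H_p)\le n$. Hence

$$\mathbb E\delta(H_p)\le(1+\eta)\kappa_dL+Mh\Pr[E_3]+n\Pr[E_1\cup E_2].$$

The last two terms are $o(1)$, which proves (8) and the upper bound. Eq. (3) now follows from Lemma 3.3. $\square$

## References

[1] Y.-Y. Liu, J.-J. Slotine and A.-L. Barabási. Controllability of complex networks. *Nature* 473 (2011), 167–173.

[2] M. Komareji and R. Bouffanais. Resilience and controllability of dynamic collective behaviors. *PLoS ONE* 8 (2013), e82578. arXiv:1401.2598.

[3] P. Sun, R. E. Kooij and R. Bouffanais. Controllability of a class of swarm signaling networks. arXiv:2209.12992 (2022).

[4] A. Frieze and P. Melsted. Maximum matchings in random bipartite graphs and the space utilization of cuckoo hash tables. *Random Structures & Algorithms* 41 (2012), 334–364.

[5] A. Ghasemi, M. Pósfai and R. M. D'Souza. Diversity of structural controllability of complex networks with given degree sequence. arXiv:1905.06581 (2019).

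[6] P. Balister, B. Bollobás, A. Sarkar and M. Walters. Connectivity of random $k$-nearest-neighbour graphs. *Adv. Appl. Probab.* 37 (2005), 1–24.

[7] G. L. Miller, S.-H. Teng, W. Thurston and S. A. Vavasis. Separators for sphere-packings and nearest neighbor graphs. *J. ACM* 44 (1997), 1–29.

[8] A. B. Barak and P. Erdős. On the maximal number of strongly independent vertices in a random acyclic directed graph. *SIAM J. Algebraic Discrete Methods* 5 (1984), 508–514.

[9] K. Schütte and B. L. van der Waerden. Das Problem der dreizehn Kugeln. *Math. Ann.* 125 (1953), 325–334.

[10] R. A. Rankin. The closest packing of spherical caps in $n$ dimensions. *Proc. Glasgow Math. Assoc.* 2 (1955), 139–144.

[11] K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, MSRI Publications 31 (1997), 1–58.
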